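# The message size of constant-parameter decentralized learning over lossy broadcast

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The asynchronous broadcast algorithm of Zhao, Song, Ye and Gu sends one vector per message, tolerates lost packets and never asks who sent a message, but its step sizes vanish. We determine the cost of making all parameters constant. We consider methods built from gradients, proximal steps and linear combinations with fixed coefficients, with any finite memory, on undirected networks in which every link can fail. On every 2-connected network of $m$ nodes, such a method cannot drive its expected error to zero, even for averaging, unless a message holds at least $m$ vectors. This many vectors suffice for linear convergence on smooth strongly convex problems. For every connected network we determine the least message size within a factor of six. On the complete network, $\ell$ fixed sender labels reduce it to $\lceil m/\ell\rceil$, up to one vector. If only convergence in probability on averaging problems is required, it lies between the minimum degree and four times the maximum degree.

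**KEYWORDS** Asynchronous broadcast; packet loss; decentralized learning; lower bound; message size

## 1. Introduction

Broadcast suits wireless sensors because a node can transmit without knowing who is listening. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a network of $m$ nodes, in which node $i$ holds a convex function $F_i:\mathbb R^n\to\mathbb R$. All nodes are to find a solution of

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^m F_i(x).\tag{1}$$

In the algorithm of Zhao, Song, Ye and Gu [1], a random node $i$ broadcasts its estimate $x^i$. Each neighbour $j$ that happens to receive it sets

$$x^j\leftarrow \operatorname{prox}_{\alpha_jF_j}\big(\theta x^i+(1-\theta)x^j\big).\tag{2}$$

This rule needs no neighbour lists, sender identities or acknowledgements. However, $\alpha_j$ is the reciprocal of the number of updates that $j$ has made. Over reliable links, the usual remedy for vanishing steps is to send one more variable, which allows constant parameters and linear convergence. We ask how many variables this remedy needs in the setting of [1].

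### 1.1. Related work

Broadcast gossip was introduced by Aysal et al. [2] and extended to optimization by Nedić [3]. It does not preserve the average, and Frasca and Hendrickx [4] bound the resulting error. Wu and Rabbat [5] reach the exact average over reliable links with constant coefficients and two variables per message.

Under packet loss, particular algorithms are known to be inexact, including the basic consensus iteration [6] and push-sum [7]. Exactness is restored in [8–10] by keeping a register for each neighbour, which requires knowing the sender. Donato Ridgley, Freeman and Lynch [10] also relate loss tolerance to recovery from arbitrary states, a theme that reappears in our Lemma B.1. Liang, Song and Yuan [11] avoid per-neighbour registers by attaching $m$ scalar weights to each message, from which the nodes compute changing coefficients.

Two kinds of impossibility result are closest to ours. Hendrickx and Tsitsiklis [12] rule out deterministic averaging by anonymous broadcasting nodes that do not know their out-degrees. This does not apply here, because our nodes may know the whole network and their own places in it. Ryu [13] and Malitsky and Tam [14] prove memory lower bounds for constant-coefficient splitting methods by studying their fixed points. We borrow that viewpoint, but our resource is message size and our obstruction comes from packet loss. We know of no earlier lower bound on message size in this setting.

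### 1.2. Motivation and contribution

We study *stationary* methods, defined in Section 2.1. They extend the constant-step version of (2) by any finite number of momentum, tracking or dual variables. The *width* of a method is the number of vectors in a message. When every link can fail, we prove the following.

1. On every 2-connected network, the least width that gives convergence in mean is exactly $m$, however small the loss probabilities are. Memory and local computation do not reduce it.
2. On every connected network, two parameters of the block decomposition determine this width within a factor of six. It is always $\Omega(\log m/\log\log m)$.
3. On the complete network, each bit of a fixed sender label halves the width, up to rounding and one vector.
4. Convergence in probability on averaging problems can be much cheaper. On a $d$-regular network its least width is between $d$ and $4d$.

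The upper bounds in the first three results are attained by proximal algorithms that converge linearly on smooth strongly convex problems.

### 1.3. Notations and assumptions

**Notation:** $N(i)$ is the set of neighbours of $i$, and $\delta$ and $\Delta$ are the minimum and maximum degree. A bar denotes the average over nodes. We write $\operatorname{prox}_{\alpha F}(y)=\arg\min_x\{F(x)+\|x-y\|^2/(2\alpha)\}$. In iteration $k$, node $i_k$ broadcasts and the set $J_k\subseteq N(i_k)$ receives. We call $(i_k,J_k)$ an *event*.

**Assumption 1:** *The network is undirected and connected, and $m\ge3$.*

**Assumption 2:** *The events are independent and identically distributed. For every $i$ and every $j\in N(i)$, the events $(i,\emptyset)$ and $(i,\{j\})$ have positive probability.*

**Assumption 3:** *Each $F_i$ is $\mu$-strongly convex, with $\mu>0$, and has a $\beta$-Lipschitz gradient.*

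Assumption 2 holds in the model of [1], with any positive Poisson rates, whenever all reception probabilities satisfy $0<p_{ij}<1$. Assumption 3 is used only for upper bounds. Put

$$\gamma_i=\Pr(i_k=i),\qquad q_{ij}=\Pr(i_k=i,\ j\in J_k).$$

A network is *2-connected* if it stays connected after the removal of any one node. A *block* is a maximal 2-connected subgraph or a bridge. For $u\ne v$, let $I(u,v)$ be the set of nodes that lie on some simple path from $u$ to $v$. We use two standard facts [15]: every cycle lies in one block, and $I(u,v)$ is the union of the blocks that a simple $u$–$v$ path traverses. Define

$$\lambda=\max_{u\ne v}|I(u,v)|,\qquad \kappa=\max_i\Big|\bigcup_{j\in N(i)}I(i,j)\Big|.$$

Thus $\kappa$ is the largest number of nodes in the blocks around one node. A 2-connected network has $\lambda=\kappa=m$.

## 2. Algorithm design

### 2.1. Stationary methods

In a **stationary method of width $r$**, each node has finitely many registers in $\mathbb R^n$, initially zero, and three fixed finite lists of instructions.

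1. **Initialization** is run once.
2. **Communication** is run when the node broadcasts. It produces a message of $r$ vectors and may change the registers.
3. **Update** is run when the node receives a message, whoever the sender is.

An instruction at node $i$ forms a linear combination of available vectors with fixed scalar coefficients, or applies $\nabla F_i$, or applies $\operatorname{prox}_{\alpha F_i}$ with a fixed $\alpha>0$. The estimate $x_k^i$ is a fixed linear combination of the registers. The lists may differ between nodes and may depend on $\mathcal G$ and on the law of the events.

We test a method only on the averaging problems $F_i(x)=\frac12\|x-a_i\|^2$. It is **exact** if $\mathbb E\|x_k^i-\bar a\|\to0$ for all data and all nodes. It is **weakly exact** if $x_k^i\to\bar a$ in probability for all data and all nodes. Let $w(\mathcal G)$ and $w_0(\mathcal G)$ be the corresponding least widths, for the given law of events.

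Any vanishing bound on the mean square error implies exactness. So does almost sure convergence with uniformly bounded estimates.

In the variant **with $\ell$ labels**, the designer fixes a label $\chi(i)\in\{1,\dots,\ell\}$ for each node, and the update list may depend on the sender's label. Methods have no labels unless we say otherwise.

### 2.2. Proposed algorithm

The algorithm combines a proximal step with a subroutine that tracks an average. Call a sequence of independent identically distributed matrices $K_k$ *stable* if $\mathbb E\|K_k\cdots K_1\|^2\to0$.

A **tracker** is a stationary method that uses only linear combinations and in which node $i$ can read an input $z^i$. Let $v$ collect all its other registers. We require a matrix $Q$ with two properties.

- The state $v=Qz$ is unchanged by every event, and in it every estimate $\hat z^i$ equals $\bar z$.
- For constant $z$, the matrices in the recursion $v_k-Qz=K_k(v_{k-1}-Qz)$ are stable.

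Given a tracker, let each node store $z^i$, initially zero. When node $i$ broadcasts, it runs the tracker's communication list and then sets

$$z^i\leftarrow z^i+\frac{\eta}{\gamma_i}\Big(\operatorname{prox}_{\alpha F_i}(2\hat z^i-z^i)-\hat z^i\Big).\tag{3}$$

The right side uses the values from before the iteration. The estimate is $x^i=\hat z^i$. This is a stationary method with the width of the tracker. Rule (3) is a damped Douglas–Rachford step [16], used asynchronously in the spirit of [17].

Trackers are built from *channels*. A channel has a source node $c$, a value computed by $c$, and an audience, which is a union of components of $\mathcal G-c$. It occupies one position in the message. The source writes the value in that position. Each audience node holds a copy, writes it in that position, and overwrites it from that position at every reception.

The *support* of a channel is its audience together with $c$. All neighbours of audience nodes belong to the support, so channels with disjoint supports can share a position.

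Giving every $z^i$ a channel to all other nodes yields a tracker of width $m$. This is plain flooding, and a similar anchoring is used for the weights in [11]. Appendix 1 constructs narrower trackers for networks with small blocks.

### 2.3. Algorithm interpretation

Flooding looks wasteful, and the following picture explains why it is often unavoidable. Any packet may be lost, so a node at rest must stay at rest whichever neighbour it hears. The part of a message that it uses must therefore be the same for all its neighbours. We show that convergence in mean makes this agreement spread along every simple path. In a 2-connected network it spreads everywhere, and one message at rest then determines the data of all nodes.

**Remark 1:** Stationarity excludes coefficients that depend on counters, as in (2) itself, or on transmitted weights, as in [7,11]. It also excludes branching on acknowledgements. We claim no lower bound for such methods.

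## 3. Convergence analysis

On averaging problems the coordinates decouple, so for lower bounds we take $n=1$. Treat $a_i$ as one more register. Gradients and proximal steps are then linear in the registers. Node $i$ has a state $s_i$ in a finite-dimensional space $S_i$, an initial state $a_i\xi_i$, and an estimate $h_i(s_i)$ with $h_i$ linear. The event $(i,J)$ acts by the simultaneous assignments

$$s_i\leftarrow T_is_i,\qquad s_j\leftarrow A_js_j+B_jC_is_i\quad(j\in J),\tag{4}$$

where $C_is_i\in\mathbb R^r$ is the message. With labels, $A_j$ and $B_j$ are replaced by $A_{j,\chi(i)}$ and $B_{j,\chi(i)}$. Our lower bounds hold for every system of this form.

The upper bounds use two known lemmas.

**Lemma 3.1** ([18], Chapter 3): *Let $K_k$ be independent identically distributed square matrices with finitely many values. They are stable if and only if $\mathbb E[K_1\otimes K_1]$ has spectral radius below one. In that case there is a positive definite $P$ with $\mathbb E[K_1^TPK_1]=P-\mathbf I$.*

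**Lemma 3.2** ([19], Chapter II): *Let $A(\varepsilon)$ be a real matrix polynomial. Suppose that $1$ is an algebraically simple eigenvalue of $A(0)$, with left and right eigenvectors $x,y$ satisfying $x^Ty=1$. Then the nearby eigenvalue of $A(\varepsilon)$ is $1+\varepsilon x^TA'(0)y+O(\varepsilon^2)$.*

The following four theorems are proved in Appendices 1–4.

**Theorem 3.3:** *Under Assumptions 1 and 2, there is a tracker of width at most $\min\{m,\lambda+4\kappa\}$. Suppose that Assumption 3 also holds, and let $x^*$ solve (1). For any tracker, with or without labels, any $\alpha>0$ and all sufficiently small $\eta>0$, algorithm (3) satisfies*

$$\mathbb E\|x_k^i-x^*\|^2\le C\rho^k\quad\text{for all } i,k,$$

*with $C<\infty$ and $\rho<1$. The threshold for $\eta$ and the rate $\rho$ depend on the $F_i$ only through $\mu$ and $\beta$.*

The next theorem is the main result.

**Theorem 3.4:** *Under Assumptions 1 and 2, every exact stationary method has width at least $\max\{\lambda/2,\kappa\}$. Hence*

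$$\max\{\lambda/2,\ \kappa\}\ \le\ w(\mathcal G)\ \le\ \min\{m,\ \lambda+4\kappa\}.$$

*In particular, $w(\mathcal G)=m$ for every 2-connected network.*

The theorem assumes no convergence rate, and it allows the internal registers to diverge. The remaining results show the roles of convergence in mean and of unknown senders.

**Theorem 3.5:** *Under Assumptions 1 and 2, $\delta\le w_0(\mathcal G)\le4\Delta$. The upper bound is achieved by a method whose estimates, on averaging problems, equal $\bar a$ from an almost surely finite time onwards.*

**Theorem 3.6:** *Let $\mathcal G$ be complete, let Assumptions 1 and 2 hold, and let $1\le\ell\le m$. Every weakly exact stationary method with $\ell$ labels has width at least $\lceil m/\ell\rceil-1$. There is a tracker, and hence an exact method, with $\ell$ labels and width $\lceil m/\ell\rceil$.*

## 4. Example results

### 4.1. Performance under unreliable links

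With sender-independent mixing weights, the reliable-link scheme of [5] is a stationary method of width two. By Theorem 3.4, arbitrarily small loss probabilities on all links raise the required width to $m$ on a ring, a square grid or a complete network. The seismic problem in [1] has $m=100$ and $n=32{,}768$. If its network is 2-connected and lossy, an exact stationary method must send $3{,}276{,}800$ numbers per broadcast.

On a ring, Theorem 3.5 gives a method of width eight that almost surely finds the average in finite time. For $m>8$, Theorem 3.4 shows that its expected error does not tend to zero for some data. The two notions of convergence therefore differ in cost by a factor of order $m$.

### 4.2. Influence of network connectivity

A tree of diameter $D$ has $\lambda=D+1$ and $\kappa=\Delta+1$, so $w=\Theta(D+\Delta)$.

Every network has $\lambda\ge D+1$, $\kappa\ge\Delta+1$ and $m\le(\Delta+1)^D$. Hence $m\le w^{2w}$, which gives $w=\Omega(\log m/\log\log m)$. Complete $d$-ary trees of depth $d$ attain this order.

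The factor $1/2$ in Theorem 3.4 is best possible. On the path $1,\dots,m$, put $p=\lceil m/2\rceil$. Each interior node $j\le p$ sends $z^j$ by a channel to the nodes on its left. Each interior node $j>p$ sends $z^j$ to the nodes on its right. The two groups have disjoint supports and share $p-1$ positions. Each end node sends the sum over its own half to all other nodes. By facts (S1) and (S2) of Appendix 1, this is a tracker, so

$$m/2\le w\le\lceil m/2\rceil+1.$$

Adding the one edge that closes the path into a ring thus nearly doubles the required width.

## 5. Conclusion

On a 2-connected lossy network with unknown senders, a stationary method converges in mean only if its messages are as large as those of flooding, and that size suffices. Within this class, a bounded number of extra message variables cannot replace the vanishing steps of [1]. We have not optimized the linear rates, and the exact width of a general network with cut nodes remains open.

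## References

[1] Zhao L, Song WZ, Ye X, Gu Y. Asynchronous broadcast-based decentralized learning in sensor networks. Int J Parallel Emergent Distrib Syst. 2017. doi:10.1080/17445760.2017.1294690.

[2] Aysal TC, Yildiz ME, Sarwate AD, Scaglione A. Broadcast gossip algorithms for consensus. IEEE Trans Signal Process. 2009;57:2748–2761.

[3] Nedić A. Asynchronous broadcast-based convex optimization over a network. IEEE Trans Autom Control. 2011;56:1337–1351.

[4] Frasca P, Hendrickx JM. On the mean square error of randomized averaging algorithms. arXiv:1111.4572.

[5] Wu S, Rabbat MG. Broadcast gossip algorithms for consensus on strongly connected digraphs. arXiv:1208.4895.

[6] Sukhavasi RT, Hassibi B. Tree codes improve convergence rate of consensus over erasure channels. arXiv:1204.0301.

[7] Gerencsér B, Hendrickx JM. Push sum with transmission failures. arXiv:1504.08193.

[8] Hadjicostis CN, Vaidya NH, Domínguez-García AD. Robust distributed average consensus via exchange of running sums. IEEE Trans Autom Control. 2016;61:1492–1507.

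[9] Tian Y, Sun Y, Scutari G. Achieving linear convergence in distributed asynchronous multi-agent optimization. arXiv:1803.10359.

[10] Donato Ridgley IL, Freeman RA, Lynch KM. Self-healing first-order distributed optimization with packet loss. arXiv:2308.07246.

[11] Liang L, Song Y, Yuan K. Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483.

[12] Hendrickx JM, Tsitsiklis JN. Fundamental limitations for anonymous distributed systems with broadcast communications. Allerton Conference on Communication, Control, and Computing; 2015.

[13] Ryu EK. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. Math Program. 2020;182:233–273.

[14] Malitsky Y, Tam MK. Resolvent splitting for sums of monotone operators with minimal lifting. Math Program. 2023;201:231–262.

[15] Diestel R. Graph theory. 5th ed. Springer; 2017.

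[16] Lions PL, Mercier B. Splitting algorithms for the sum of two nonlinear operators. SIAM J Numer Anal. 1979;16:964–979.

[17] Peng Z, Xu Y, Yan M, Yin W. ARock: an algorithmic framework for asynchronous parallel coordinate updates. SIAM J Sci Comput. 2016;38:A2851–A2879.

[18] Costa OLV, Fragoso MD, Marques RP. Discrete-time Markov jump linear systems. Springer; 2005.

[19] Kato T. Perturbation theory for linear operators. Springer; 1995.

[20] Lyons R, Peres Y. Probability on trees and networks. Cambridge University Press; 2016.

## Appendix 1. Proof of Theorem 3.3

We use two facts about independent identically distributed matrices with finitely many values.

**(S1)** Suppose that each row always has at most one nonzero entry, equal to $\pm1$, and that some finite product is zero with positive probability. Then the matrices are stable. Indeed, all products have $\infty$-norm at most one, and the zero product occurs eventually with probability one.

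**(S2)** Block triangular matrices with stable diagonal blocks $K^{aa}$ are stable. Indeed, $\mathbb E[K\otimes K]$ is block triangular with diagonal blocks $\mathbb E[K^{aa}\otimes K^{bb}]$. Their powers tend to zero by independence and the Cauchy–Schwarz inequality, so Lemma 3.1 applies.

The deviations of a channel's copies from a constant source value satisfy (S1), because broadcasts outward along a spanning tree of the support remove them. By (S2), flooding is a tracker of width $m$.

**Step 1: construction of the second tracker.** Fix a root $o$. The *top* of a block is its node nearest to $o$. Each $j\ne o$ is a non-top node of exactly one block $B(j)$, and we call the top of that block the *parent* of $j$. This defines a rooted tree on $\mathcal V$. Each node has at most $\kappa-1$ children. Each edge of $\mathcal G$ joins a parent to a child or joins two siblings.

For each $j\ne o$, its parent $c$ keeps a register $y_j$. Each node $j$ can thus compute

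$$\sigma_j=z^j+\sum_{l\text{ child of }j}y_l.$$

For each $j\ne o$ we add the following parts.

- A channel has source $c$, value $y_j$, and as audience the component of $\mathcal G-c$ containing $j$. Let $\tilde y_j$ be the copy held by $j$.
- One message position is the *error position* of $j$. Node $j$ writes $\sigma_j-\tilde y_j$ there. Each $l\in B(j)\setminus\{j\}$ overwrites a register $e_j^l$ from this position at every reception. It writes $e_j^l$ there when broadcasting, except that $c$ writes zero.
- After each of its broadcasts, $c$ sets $y_j\leftarrow y_j+\varepsilon e_j^c$.

A last channel sends $\sigma_o/m$ from $o$ to all other nodes and supplies the estimates. Unused positions are filled with zero.

Suppose that each $y_j$ equals the sum of $z$ over the subtree of $j$, all copies are correct, and all error registers are zero. No event changes this state, and all estimates equal $\bar z$. This defines $Q$.

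**Step 2: width.** The support of the channel for $j$ consists of $c$ and the subtrees of the non-top nodes of $B(j)$. It is a connected part of the rooted tree with highest node $c$. Assign positions greedily, in order of increasing depth of the source. Any earlier support that meets the present one contains $c$.

The support for $j'$ contains $c$ only if $j'$ is a child of $c$, or if $c\ne o$ and $j'\in I(o,c)\setminus\{o\}$. Hence $\kappa+\lambda-2$ positions suffice for these channels.

Index the error position of $j$ by the depth of $c$ modulo three and by the rank of $j$ among the children of $c$. A node writes error signals only for children of its own parent. If a non-root node is adjacent to $c$ or to a child of $c$, then its parent is $c$ or has depth $-2$, $-1$ or $+1$ relative to $c$. The nodes that listen to the error position of $j$ therefore hear only the signal for $j$, or zero.

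The total width is at most $(\kappa+\lambda-2)+3(\kappa-1)+1\le\lambda+4\kappa$.

**Step 3: stability.** Set $z=0$, and group $y_j$ with its copies and error registers. Each group is influenced only by itself and by the groups of the children of $j$. The last channel influences no group. By (S2), it suffices to treat one group with $\sigma_j=0$. We use an eigenvalue perturbation, as in [5].

Write $y=y_j$ and $e=e_j^c$, and let $\nu$ collect the copies and error registers. Then

$$y_k=y_{k-1}+\varepsilon\,\mathbb 1\{i_k=c\}\,e_{k-1},\qquad \nu_k=H_k\nu_{k-1}+g_ky_{k-1},$$

where $H_k$ and $g_k$ depend only on the $k$th event.

The $H_k$ satisfy (S1). With $y=0$, first clear all copies. Next broadcast outward from $c$ along a spanning tree of $B(j)$. Finally let a neighbour of $c$ in $B(j)$ broadcast to $c$. This clears $\nu$.

The moments $(\mathbb Ey^2,\mathbb Ey\nu,\mathbb E\nu\nu^T)$ obey a linear recursion that is polynomial in $\varepsilon$. At $\varepsilon=0$ it is block triangular, with diagonal blocks $1$, $\mathbb EH_1$ and $\mathbb E[H_1\otimes H_1]$. The last two have spectral radius below one, so $1$ is a simple eigenvalue. Its left eigenvector selects $\mathbb Ey^2$. Its right eigenvector consists of the limiting moments when $y\equiv1$. Since

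$$\mathbb Ey_k^2=\mathbb Ey_{k-1}^2+2\varepsilon\gamma_c\,\mathbb E[y_{k-1}e_{k-1}]+\varepsilon^2\gamma_c\,\mathbb Ee_{k-1}^2,$$

Lemma 3.2 moves this eigenvalue to $1+2\varepsilon\gamma_ce_\infty+O(\varepsilon^2)$. Here $e_\infty=\lim\mathbb Ee_k$ for $y\equiv1$.

To find the sign of $e_\infty$, start with all copies equal to $1$ and all error registers zero. Then $e_k\in\{0,-1\}$ always. Moreover, $e_k=-1$ whenever the most recent events are successive broadcasts along a fixed simple path from $j$ to $c$ in $B(j)$. This has a fixed positive probability, so $e_\infty<0$. For small $\varepsilon>0$ all eigenvalues lie inside the unit disc, which proves stability.

**Step 4: convergence of (3).** Let $\omega=x+\alpha\nabla F_i(x)$ and $\omega'=x'+\alpha\nabla F_i(x')$. The map $R_i=2\operatorname{prox}_{\alpha F_i}-\mathbf I$ satisfies

$$\|R_i\omega-R_i\omega'\|^2=\|\omega-\omega'\|^2-4\alpha\langle x-x',\nabla F_i(x)-\nabla F_i(x')\rangle\le\varrho^2\|\omega-\omega'\|^2,$$

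where $\varrho^2=1-4\alpha\mu/(1+\alpha\beta)^2<1$. Define

$$\Psi(z)^i=\bar z-\operatorname{prox}_{\alpha F_i}(2\bar z-z^i)=\tfrac12\big(z^i-R_i(2\bar z-z^i)\big).$$

This map vanishes at $z_*^i=x^*-\alpha\nabla F_i(x^*)$. The map $z\mapsto(2\bar z-z^i)_i$ is an isometry. With $t=\|z-z_*\|$ we therefore have

$$\|\Psi(z)\|\le t,\qquad\langle\Psi(z),z-z_*\rangle\ge\tfrac12(1-\varrho)t^2.$$

Let $d=v-Qz$. A subscript $+$ denotes the next iteration, expectations are conditional on the past, and $C$ denotes constants independent of $\eta$. We have $\|\hat z^i-\bar z\|\le C\|d\|$, and proximal maps are nonexpansive. Hence

$$\|\mathbb E[z_+-z]+\eta\Psi(z)\|\le C\eta\|d\|,\qquad\|z_+-z\|\le C\eta(t+\|d\|).$$

Also $d_+=Kd-Q(z_+-z)$. Take $P$ from Lemma 3.1, acting on each coordinate, and set $V=t^2+d^TPd$. Expanding both squares gives

$$\mathbb EV_+\le V-\eta(1-\varrho)t^2-\|d\|^2+C\eta\|d\|(t+\|d\|)+C\eta^2(t+\|d\|)^2.$$

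Use $C\eta t\|d\|\le\frac14\|d\|^2+C^2\eta^2t^2$. For small $\eta$ we obtain

$$\mathbb EV_+\le V-\tfrac12\eta(1-\varrho)t^2-\tfrac12\|d\|^2\le\rho V$$

with $\rho<1$. Finally, $\|x^i-x^*\|\le t+C\|d\|$. □

## Appendix 2. Proof of Theorem 3.4

Let $S=\bigoplus_iS_i$, and regard each $h_i$ as a functional on $S$. For each $i$ and each $j\in N(i)$, define the *increments*

$$D_is=(T_i-\mathbf I)s_i\in S_i,\qquad D_{ij}s=(A_j-\mathbf I)s_j+B_jC_is_i\in S_j.$$

The event $(i,J)$ acts by the matrix $M_{i,J}=\mathbf I+D_i+\sum_{j\in J}D_{ij}$. The mean of this matrix is

$$\overline M=\mathbf I+\sum_i\gamma_iD_i+\sum_{i,j}q_{ij}D_{ij}.$$

A *word* is a finite, possibly empty, product of matrices of positive-probability events. By Assumption 2, each increment is a difference of two words:

$$D_i=M_{i,\emptyset}-\mathbf I,\qquad D_{ij}=M_{i,\{j\}}-M_{i,\emptyset}.$$

Let $\mathcal X$ be the space of *rest states*, meaning the states annihilated by all increments.

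The first lemma is a node-by-node version of the classical removal of unreachable and unobservable states.

**Lemma B.1:** *Suppose that a system (4), possibly with labels, is weakly exact. Then there is a system (4) with the same width and labels, and there are functionals $\phi_i$ depending only on $s_i$, with the following properties.*

*(a) The functionals $\phi_1,\dots,\phi_m$ are linearly independent on $\mathcal X$.*

*(b) We have $h_v(s)=\sum_i\phi_i(s)$ for all $s\in\mathcal X$ and all nodes $v$.*

*(c) If the original system is exact, then $\overline Ms=s$ implies $s\in\mathcal X$.*

***Proof:*** Let $s^0(a)=(a_i\xi_i)_i$. Let $\mathcal R$ be the span of all $Ms^0(a)$, over all words $M$ and data $a$. It is invariant under the increments. It is spanned by the $\xi_i$ and by the vectors $Ds$ with $D$ an increment and $s\in\mathcal R$. Each of these is supported at a single node. Hence $\mathcal R=\bigoplus_i\mathcal R_i$, where $\mathcal R_i=\mathcal R\cap S_i$.

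Write $s^k$ for the random run started at $s$. A run from $Ms^0(a)$ is a shifted run from $s^0(a)$, conditioned on an initial segment of positive probability. Its estimates therefore converge to $\bar a$.

By linearity, there is a linear functional $\phi$ on $\mathcal R$ such that $h_v(s^k)\to\phi(s)$ for all $s\in\mathcal R$ and all $v$. The convergence is in probability, and in mean if the system is exact. Also $\phi M=\phi$ for every word, so $\phi D=0$ for every increment.

The events after time $k$ form any given word with a fixed positive probability, independently of $s^k$. Consequently, in the same sense of convergence,

$$h_v(Ms^k)\to\phi(s)\quad\text{for every word }M.\tag{B1}$$

Put $\phi_i(s)=\phi(s_i)$. Since $Ds$ is supported at one node, $\phi_iD=0$. Thus $\phi_i$ is constant along runs, and it equals $a_i/m$ along the run from $s^0(a)$.

Call $s\in\mathcal R$ *settled* if $h_v(Ms)=\phi(s)$ for all $v$ and all words $M$. Along the run from $s^0(a)$, each of the functionals $\phi_i$ and $h_vM$ converges in probability to a constant. Taking this limit is a linear map on their span in $\mathcal R^*$, so it is evaluation at some $s\in\mathcal R$. Hence

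$$\text{for every }a\text{ there is a settled }s\text{ with }\phi_i(s)=a_i/m\text{ for all }i.\tag{B2}$$

Let $\mathcal O_i$ be the space of $s\in\mathcal R_i$ with $h_v(Ms)=0$ for all $v$ and $M$, and let $\mathcal O=\bigoplus_i\mathcal O_i$. If $s$ is settled, then $Ds\in\mathcal O$ for every increment $D$, because $D$ is a difference of words and $Ds$ is supported at one node.

All $h_v$ and $\phi_i$ vanish on $\mathcal O$. Its elements are settled, so $\mathcal O$ is invariant. The dynamics and these functionals therefore pass to $\mathcal R/\mathcal O=\bigoplus_i\mathcal R_i/\mathcal O_i$.

The quotient again has the form (4). To see this, let $\Pi_i:S_i\to\mathcal R_i/\mathcal O_i$ extend the quotient map, and let $\Sigma_i$ be a linear right inverse with values in $\mathcal R_i$. Use the matrices $\Pi_iT_i\Sigma_i$, $\Pi_jA_j\Sigma_j$, $\Pi_jB_j$ and $C_i\Sigma_i$.

In the quotient, settled states become rest states, so (B2) gives (a). A run from a rest state is constant, which gives (b). For (c), suppose that $\overline Ms=s$. Then $\mathbb Es^k=s$, and convergence in mean in (B1) gives

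$$h_v(Ms)=\mathbb Eh_v(Ms^k)\to\phi(s).$$

Any representative of $s$ is thus settled, so $s\in\mathcal X$. □

We now work in this reduced system, without labels. For $s\in\mathcal X$, define

$$\omega_j(s)=(\mathbf I-A_j)s_j=B_jC_is_i\qquad\text{for every }i\in N(j).$$

Let $U_j$, $Z_j$ and $W_j$ be the subspaces of $\mathcal X^*$ consisting of the linear functions of $\omega_j(s)$, of the message $C_js_j$ and of the state $s_j$, respectively. Then

$$\dim Z_i\le r,\qquad U_j\subseteq W_j,\qquad U_j\subseteq Z_i\subseteq W_i\quad(i\in N(j)).\tag{B3}$$

**Lemma B.2:** *Let the original system be weakly exact, and let $Y$ be the node set of a nonempty connected union of blocks. Then $\dim\sum_{j\in Y}U_j\ge|Y|$.*

***Proof:*** Each component of $\mathcal G-Y$ is adjacent to exactly one node of $Y$. Otherwise some cycle would contain both a node outside $Y$ and an edge of one of the given blocks.

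For $j\in Y$, let $Y_j$ consist of $j$ and the components attached to it. These sets partition $\mathcal V$ into at least two parts. Every edge between different parts has both ends in $Y$.

Suppose that $s\in\mathcal X$ and that $\omega_l(s)=0$ for all $l\in Y$. Replace the states outside $Y_j$ by zero. The result is still a rest state, because the increments across the boundary equal $\pm\omega_l(s)$ with $l\in Y$. A node outside $Y_j$ now has estimate zero. By Lemma B.1(b), $\sum_{i\in Y_j}\phi_i(s)=0$.

It follows that $\sum_{i\in Y_j}\phi_i\in\sum_{l\in Y}U_l$ for each $j\in Y$. These $|Y|$ functionals are independent by Lemma B.1(a). □

For the rest of this appendix, assume exactness. Let $\pi>0$ be the stationary distribution of the irreducible chain that jumps from $j$ to $i$ at rate $q_{ij}$. The weights $c_{ij}=q_{ij}\pi_j$ are balanced, meaning that $\sum_ic_{ij}=\sum_ic_{ji}$. Define

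$$(Lx)_i=\sum_jc_{ij}(x_i-x_j).$$

Balance implies that the entries of $Lx$ sum to zero, and that $x^TLx=\frac12\sum_{i,j}c_{ij}(x_i-x_j)^2$. So the kernel of $L$ consists of the constant vectors, and $L$ is invertible on vectors with zero sum. For such vectors,

$$b^TL^{-1}b>0\qquad(b\ne0).\tag{B4}$$

Write $\mathbf e_u$ for the unit vector of node $u$. When the weights are symmetric, $L^{-1}(\mathbf e_u-\mathbf e_v)$ is the voltage of a unit current from $u$ to $v$ [20].

**Lemma B.3:** *Let $g\in W_u\cap W_v$ and $\varphi=L^{-1}(\mathbf e_u-\mathbf e_v)$. If $\varphi_i\ne\varphi_j$, then $g\in U_i+U_j$.*

***Proof:*** Take rest states $y^1,\dots,y^m$. Form the patched state $s$ in which node $i$ holds its part of $y^i$. Then $D_is=0$ and $D_{ij}s=\omega_j(y^i-y^j)$. Suppose that

$$\sum_ic_{ij}\,\omega_j(y^j-y^i)=0\qquad\text{for all }j.\tag{B5}$$

Then $\overline Ms=s$, so $s\in\mathcal X$ by Lemma B.1(c). On $\mathcal X$, the value of $g$ is determined by the state of $u$, and also by the state of $v$. Hence $g(y^u)=g(s)=g(y^v)$.

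The functional $g(y^u)-g(y^v)$ on $\mathcal X^m$ thus vanishes on all solutions of (B5). It is therefore a linear combination of those equations. That is, there are $f_j\in U_j$ with

$$g(y^u)-g(y^v)=\sum_{i,j}c_{ij}\,f_j(y^j-y^i)\qquad\text{for all }y^1,\dots,y^m\in\mathcal X.$$

Comparing the terms in $y^i$ and using balance gives

$$\sum_jc_{ij}(f_i-f_j)=(\mathbf e_u-\mathbf e_v)_i\,g.$$

For each $y\in\mathcal X$, the vector $(f_i(y))_i$ therefore differs from $g(y)\varphi$ by a constant vector. Hence $f_i-f_j=(\varphi_i-\varphi_j)g$ for all $i,j$, which proves the claim. □

**Lemma B.4:** *If $j\in I(u,v)$, then $U_j\subseteq U_u+U_v$.*

***Proof:*** Put $H=U_u+U_v$ and $X=\{i:U_i\subseteq H\}$, so that $u,v\in X$. Let $u=j_0,\dots,j_T=v$ be a simple path, and put $b_t=\mathbf e_{j_{t-1}}-\mathbf e_{j_t}$. Call $t$ *bad* if $j_{t-1}$ or $j_t$ lies outside $X$.

If $t$ is bad, some $g\in U_{j_{t-1}}+U_{j_t}$ lies outside $H$. By (B3), $g\in W_{j_{t-1}}\cap W_{j_t}$. Lemma B.3 then forces $L^{-1}b_t$ to be constant on $X$, since two different values on $X$ would put $g$ in $H$.

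Now consider

$$b=\sum_{t\text{ bad}}b_t=\mathbf e_u-\mathbf e_v-\sum_{t\text{ not bad}}b_t.$$

The first expression shows that $L^{-1}b$ is constant on $X$. The second shows that $b$ is supported on $X$ and has zero sum. Hence $b^TL^{-1}b=0$, and (B4) gives $b=0$. The vectors $b_t$ of a simple path are linearly independent, so no $t$ is bad. The whole path lies in $X$. □

***Proof of Theorem 3.4:*** Let $u\ne v$. By Lemma B.2, Lemma B.4 and (B3),

$$|I(u,v)|\le\dim\sum_{j\in I(u,v)}U_j\le\dim(U_u+U_v)\le2r.$$

Thus $r\ge\lambda/2$.

Next let $i$ attain the maximum that defines $\kappa$, and let $Y$ be the union of its blocks. A leaf contributes only $2$ to that maximum, and $m\ge3$, so $i$ has two distinct neighbours $u,v$. Lemma B.4, applied to the path $u,i,v$, gives $U_i\subseteq U_u+U_v\subseteq Z_i$.

Every $l\in Y$ lies in $I(i,j)$ for some $j\in N(i)$. Hence $U_l\subseteq U_i+U_j\subseteq Z_i$. Lemma B.2 now gives

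$$\kappa=|Y|\le\dim Z_i\le r.$$

The upper bound is Theorem 3.3 with $\mu=\beta=1$. □

## Appendix 3. Proof of Theorem 3.5

**Lower bound.** Lemma B.2 with $Y=\mathcal V$ gives $m$ independent functionals, each lying in some $U_j$. By (B3), each belongs to $Z_i$ for at least $\delta$ nodes $i$. Each $Z_i$ contains at most $r$ of them. Hence $m\delta\le mr$.

**Upper bound.** Fix a spanning tree with root $o$. Node $i$ obtains $a_i=-\nabla F_i(0)$ and computes a pair $v^i=(\sigma^i,x^i)$. It stores a guess of $v^j$ for every neighbour $j$, and a correction pair $e^i$.

The component $\sigma^i$ is $a_i$ plus the sum of its guesses of $\sigma^j$ over its children. The estimate $x^i$ is its guess of its parent's estimate, except that $x^o=\sigma^o/m$.

When $i$ broadcasts, it sends $e^i$ and its guesses, and then sets $e^i=0$. A receiver $j$ adds the received $e^i$ to its guess of $v^i$. It then sets $e^j$ equal to $v^j$ minus the sender's guess of $v^j$.

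This can be done without knowing the sender. Assign distinct reals $t_i$ to the nodes.

- Node $i$ sends the coefficients of a polynomial of degree below $\Delta$ whose value at $t_j$ is its guess of $v^j$, for each $j\in N(i)$. Receiver $j$ evaluates it at $t_j$.
- Node $i$ also sends $e^i,t_ie^i,\dots,t_i^{\Delta-1}e^i$. For each $l\in N(j)$, receiver $j$ combines these using the coefficients of the Lagrange polynomial that equals $1$ at $t_l$ and $0$ at its other neighbours. The result is $e^i$ if $l=i$, and zero otherwise. It adds the result to its guess of $v^l$.

All coefficients are fixed, and the width is $4\Delta$.

From any state, the events $(i,\emptyset),(i,\{j\}),(j,\{i\})$ set $i$'s guess of $v^j$ to the value that $v^j$ had before them. They change no other guess.

Apply this operation to the parents' guesses of their children, from the leaves upward. Then apply it to the children's guesses of their parents, from the root downward. Now each $\sigma^i$ is the subtree sum and each $x^i$ equals $\bar a$. Apply it once more to all guesses, which changes no $v^i$. Finally let every node broadcast unheard.

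All guesses are now correct and all corrections are zero, so no later event changes the state. This fixed finite sequence works from every state and has positive probability. It therefore occurs almost surely. □

## Appendix 4. Proof of Theorem 3.6

**Lower bound.** Apply Lemma B.1. Let $\mathcal V_c$ be the class of nodes with label $c$, and let $m_c=|\mathcal V_c|$. Discard empty classes. On $\mathcal X$ we have

$$(\mathbf I-A_{j,c})s_j=B_{j,c}C_is_i\qquad(i\in\mathcal V_c\setminus\{j\}).$$

Let $U_{j,c}\subseteq\mathcal X^*$ consist of the linear functions of this vector, with $U_{j,c}=0$ if there is no such $i$. Then $U_{j,c}\subseteq Z_i$ for all $i\in\mathcal V_c\setminus\{j\}$. Put

$$P_c=\sum_{j\notin\mathcal V_c}U_{j,c},\qquad H_c=\sum_jU_{j,c},\qquad t_c=\dim H_c-\dim P_c.$$

Extend a basis of $P_c$ to a basis of $H_c$ by $t_c$ functionals, each taken from some $U_{j,c}$ with $j\in\mathcal V_c$. Some $i\in\mathcal V_c$ supplies at most $\lfloor t_c/m_c\rfloor$ of them. The space $Z_i$ contains $P_c$ and all the others. Hence

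$$r\ge\dim P_c+t_c-\lfloor t_c/m_c\rfloor\ge\dim P_c+\min\{t_c,m_c\}-1.\tag{D1}$$

Now fix any node $i$. Suppose that a rest state is annihilated by $H_{\chi(i)}$ and by all $P_c$. It is then annihilated by every $U_{i,c}$ and every $U_{j,\chi(i)}$. Replacing all states except $s_i$ by zero leaves a rest state, so $\phi_i(s)=0$ by Lemma B.1(b). Therefore

$$\phi_i\in H_{\chi(i)}+\sum_cP_c.$$

Modulo $\sum_cP_c$, the functionals $\phi_i$ of class $c$ span at most $\min\{t_c,m_c\}$ dimensions. By Lemma B.1(a) and (D1),

$$m\le\sum_c\big(\dim P_c+\min\{t_c,m_c\}\big)\le\ell(r+1).$$

Since $r$ is an integer, $r\ge\lceil m/\ell\rceil-1$.

**Upper bound.** Choose classes of size at most $\lceil m/\ell\rceil$. Each node stores a copy of every other node's input. It broadcasts its values for its own class, with its true input in its own position. A receiver overwrites its copies for the class named by the label. Its estimate is the average of its input and its copies.

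For each $l$, the deviations of the copies of $z^l$ satisfy (S1), because the events $(l,\{j\})$ for all $j\ne l$ remove them. By (S2), this is a tracker of width $\lceil m/\ell\rceil$, and Theorem 3.3 applies. □
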